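# On the (non)convergence of sketch-and-solve ADMM with reused sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-and-solve ADMM replaces the Hessian $H$ in the ADMM subproblem by a random approximation $\Theta$. Its convergence theory assumes that the changes in $\Theta$ are summable. We study approximations that are instead drawn i.i.d., each being used for $T$ iterations. The objective is a convex quadratic plus a convex function, $\rho$ is the penalty, $\kappa=1+\|H\|/\rho$, and $H\preceq\Theta\preceq H+\tau(H+\rho I)$.

Every $\tau$ is safe if $\Theta$ is never redrawn, and a small constant is safe if $T=1$. For $T=2$ no constant is safe: arbitrarily accurate approximations can cause almost sure exponential divergence on a strongly convex problem in four variables. For $2\le T\le c\sqrt\kappa$, we prove that the critical accuracy, in the worst case over problems and distributions of $\Theta$, is of order exactly $\kappa^{-1/4}$. For Nyström approximations, we show that the usual correction term can itself cause divergence when $T\ge C\tau^{-2}$. A constant correction that bounds all the errors drives the KKT residual to zero for every sequence of Nyström sketches.

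## 1 Introduction

Most of the cost of the Alternating Direction Method of Multipliers (ADMM) on a large regression problem lies in one linear system. Buluç et al. (2021) suggested replacing its matrix by a randomized sketch. Frangella, Diamandis, Stellato and Udell (2023), henceforth FDSU, analyzed this idea within their GeNI-ADMM framework. They add a correction $\gamma I$ to the sketch, with $\gamma$ equal to the sketching error, and obtain an ergodic $O(1/t)$ rate.

Their Assumption 4 requires the variation of the corrected sketch along the iterates to be summable. One can enforce it by redrawing the sketch only finitely often. Nothing guarantees it for an implementation that draws and factors a new sketch every $T$ iterations. Such periodic updates are a standard way to amortize a factorization (see, e.g., Doikov et al., 2023).

One might expect independence and high accuracy to make the assumption unnecessary. The method converges with a fixed sketch, and it also converges with an accurate new sketch at every step. We show that it can fail between these two extremes, already when each sketch is used twice. We also find the order of accuracy at which the failure begins.

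### 1.1 Contributions

All results concern a quadratic $f$, the constraint $x=z$, and exact solves of the sketched subproblems.

1. For every $T\ge2$ and every $\tau\le cT^{-1/2}$, we construct a sign-constrained least-squares problem with $\kappa=O(\tau^{-4})$ on which i.i.d. $\tau$-accurate approximations cause almost sure exponential divergence (Theorem 1). So the summability assumption cannot be replaced by independence and a fixed accuracy.
2. We prove convergence for every convex $g$ whenever a solution exists and $\tau^2(T+\sqrt\kappa)\le c$ (Theorem 2). Hence the critical accuracy is of order $\kappa^{-1/4}$, uniformly over $2\le T\le c\sqrt\kappa$ (Corollary 1).
3. The approximations in Theorem 1 are not Nyström approximations. For Nyström approximations and $T\ge C\tau^{-2}$, we give a problem on which the method diverges with the correction of FDSU and converges without it (Theorem 3).
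4. For Nyström approximations, a constant correction that bounds the errors removes the need for summability, independence and high accuracy (Theorem 4).

### 1.2 Roadmap

Sections 2 and 3 describe the problem, the algorithm and earlier work. Section 4 collects the assumptions and the basic estimates. Section 5 constructs the divergent example, and Section 6 proves the matching convergence theorem. Section 7 treats Nyström approximations.

### 1.3 Notation and preliminaries

We use $\preceq$ for the Loewner order and $\mathbf e_i$ for the coordinate vectors. We set $\|v\|_B^2=\langle v,Bv\rangle$ and $\Delta v^k=v^k-v^{k-1}$. The positive part $(\cdot)_+$ acts coordinatewise. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\lesssim$ are positive absolute constants, which may differ between statements.

## 2 Problem statement and ADMM

We consider
$$
\text{minimize}\quad f(x)+g(z)\qquad\text{subject to}\quad x=z \tag{1}
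$$
in finite dimension. Here $f$ is a convex quadratic with Hessian $H$, and $g$ is proper, convex and lower semicontinuous. This is the problem of FDSU with $M=I$ and $N=-I$, their constraint set $Z$ being absorbed into $g$. ADMM with penalty $\rho$ solves a system with matrix $H+\rho I$ at each step. We put
$$
\kappa=1+\|H\|/\rho .
$$

## 3 Sketch-and-solve ADMM with reused sketches

> **Algorithm 1.** Sketch-and-solve ADMM with epoch length $T$
>
> **input:** penalty $\rho$, starting point $w^0=(x^0,z^0,u^0)$
>
> **for** $j=0,1,2,\dots$, draw $\Theta_j$, and **for** $k\in I_j=\{jT+1,\dots,(j+1)T\}$ set
> $$
> \begin{aligned}
> x^k&=x^{k-1}-(\Theta_j+\rho I)^{-1}\big(\nabla f(x^{k-1})+\rho(x^{k-1}-z^{k-1}+u^{k-1})\big),\\
> z^k&=\operatorname{prox}_{g/\rho}(x^k+u^{k-1}),\\
> u^k&=u^{k-1}+x^k-z^k .
> \end{aligned}
> $$

Taking $\Theta_j=H$ gives exact ADMM. For quadratic $f$, Corollary 2 of FDSU starts from any approximation $\hat H_j$ and takes
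$$
\Theta_j=\hat H_j+\gamma_jI,\qquad \gamma_j=\|H-\hat H_j\|. \tag{2}
$$

**Definition 1 (Accuracy).** A symmetric matrix $\Theta$ is *$\tau$-accurate* if $H\preceq\Theta\preceq H+\tau(H+\rho I)$.

The matrix in (2) is $\tau$-accurate whenever $2\gamma_j\le\tau\rho$.

**Definition 2 (Critical accuracy).** Let $\tau_\star(\kappa,T)$ be the supremum of all $\tau$ with the following property. For every problem (1) with $0\prec H\preceq(\kappa-1)\rho I$, every starting point, and every i.i.d. sequence of $\tau$-accurate matrices, Algorithm 1 converges almost surely to the primal-dual solution.

Dividing $f$, $g$ and $\Theta_j$ by $\rho$ and setting the penalty to one leaves the iterates unchanged. **From now on, $\rho=1$.**

### 3.1 Related work

The closest result is Corollary 2 of FDSU. Summable variation is also the hypothesis in the variable-metric ADMM analyses of He et al. (2002) and Gonçalves et al. (2018). Versions of it appear for other splittings (Combettes and Vũ, 2014), for random adaptive step sizes (Chambolle et al., 2023), and for learned metrics (Suzuki and Ono, 2026). A nonconstant i.i.d. sequence of matrices has infinite total variation almost surely.

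Descent methods need no such hypothesis, because the objective is a Lyapunov function for every majorizing metric (Chouzenoux et al., 2014). Analyses of randomized splitting such as Combettes and Pesquet (2015) use new randomness at each step. The case $T=1$ of Theorem 2 is in that spirit, and we include it only for contrast. Mihić et al. (2019) exhibit a failure of a randomized *multi-block* ADMM. We know of no earlier result on divergence caused by reusing a random metric, or on the accuracy that prevents it.

| Approximations | Condition | Conclusion | Reference |
|---|---|---|---|
| Bounded, $\Theta\succeq H$ | Summable variation | Ergodic $O(1/t)$ | FDSU |
| i.i.d., $T=1$ | $\tau\le c$ | Residual tends to 0 | Theorem 2 |
| i.i.d., $2\le T\le c\sqrt\kappa$ | $\tau\le c\kappa^{-1/4}$ | Residual tends to 0 | Theorem 2 |
| i.i.d., $2\le T\le c\sqrt\kappa$ | $\tau\ge C\kappa^{-1/4}$ | Can diverge | Theorem 1 |

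*Table 1: Guarantees for sketch-and-solve ADMM.*

Several ingredients are borrowed. Our examples start from the slow spiral of Douglas–Rachford splitting on two subspaces at a small angle (Bauschke et al., 2014), and the instability is a form of parametric resonance. Theorem 3 uses the classical second-order expansion of a Lyapunov exponent (Pastur and Figotin, 1992). Lemma 2 combines the monotonicity of successive ADMM differences (He and Yuan, 2015) with the Lagrangian descent used for nonconvex ADMM (Hong et al., 2016). Theorem 2 ends with a small-gain argument in the sense of Zames (1966).

## 4 Technical preliminaries and assumptions

Let $A=H+I$ and $\|v\|_*=\|v\|_{A^{-1}}$. Diagonalizing $H$ gives
$$
\|v\|_*\le\|v\|\le\sqrt\kappa\,\|v\|_*,\qquad \|Hv\|_*\le\|v\|_H,\qquad \|v\|_A^2\le2\|v\|_H^2+\|v\|_*^2. \tag{3}
$$

**Definition 3 (Disturbed trajectory).** Let $B\succeq0$, and let $d=(d^k)_{k\ge1}$ be a sequence of vectors. A *$(B,d)$-trajectory* is a sequence $w^k=(x^k,z^k,u^k)$ such that, for $k\ge1$,
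$$
\nabla f(x^k)+u^k+\Delta z^k+B\Delta x^k+d^k=0,\qquad u^k\in\partial g(z^k),\qquad \Delta u^k=x^k-z^k. \tag{4}
$$
We write $s^k=z^k+u^k$.

Since $u^k+\Delta z^k=x^k+u^{k-1}-z^{k-1}$, such a trajectory exists and is determined by $w^0$ and $d$. During epoch $j$, Algorithm 1 satisfies (4) with $d=0$ and $B=D_j:=\Theta_j-H$.

### 4.1 Assumptions

**Assumption 1 (Solvability).** There is a point $x^\star$ with $u^\star:=-\nabla f(x^\star)\in\partial g(x^\star)$. We write $w^\star=(x^\star,x^\star,u^\star)$.

**Assumption 2 (Independent sketches).** The matrices $\Theta_j$ are i.i.d. and $\tau$-accurate. We write $\mathbb E_j$ for expectation conditional on $\Theta_0,\dots,\Theta_{j-1}$.

Call $w=(x,z,u)$ *admissible* if $u\in\partial g(z)$. Every iterate $w^k$ with $k\ge1$ is admissible. For admissible $w$, define the KKT residual $\operatorname{res}(w)$ and the initial error $\Gamma(w)$ by
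$$
\operatorname{res}(w)^2=\|\nabla f(x)+u\|_*^2+\|x-z\|^2,\qquad
\Gamma(w)=|\langle\nabla f(x)+u,x-x^\star\rangle|+\kappa\operatorname{res}(w)^2 .
$$

### 4.2 Sensitivity to disturbances

The next three lemmas are proved in Appendix A. In the first two, $0\preceq B\preceq\beta A$, and the implied constants depend only on $\beta$.

**Lemma 1 (Energy estimate).** Suppose $X^0=Z^0=0$ and, for $k\ge1$,
$$
HX^k+U^k+\Delta Z^k+B\Delta X^k+d^k=0,\qquad \Delta U^k=X^k-Z^k,\qquad\langle U^k,Z^k\rangle\ge0 .
$$
Put $S^k=Z^k+U^k$ and $J_n=\|U^0\|^2-2\sum_{k=1}^n\langle d^k,X^k\rangle$. Then $J_n\ge0$ and
$$
\sum_{k=1}^n\Big(\|\Delta X^k\|_A^2+\|\Delta S^k\|^2+\|X^k\|_H^2+\|U^{k-1}\|_*^2\Big)\lesssim J_n+\sum_{k=1}^n\|d^k\|_*^2. \tag{5}
$$
If $U^0=0$, then also
$$
\max_{k\le n}\|X^k\|_A\lesssim\sum_{k=1}^n\|d^k\|_* . \tag{6}
$$

By monotonicity of $\partial g$, Lemma 1 applies to the difference of two trajectories with the same $B$ and the same starting point.

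**Lemma 2 (Gain of order $\sqrt\kappa$).** Under Assumption 1, let $w^k$ be a $(B,d)$-trajectory with $w^0$ admissible and $d$ finitely supported. Then
$$
\sum_{k\ge1}\big(\|\Delta x^k\|_A^2+\|\Delta s^k\|^2\big)\lesssim\Gamma(w^0)+\kappa\sum_{k\ge1}\|d^k\|_*^2. \tag{7}
$$
Moreover, with $\Delta x^0:=0$ and $d^0:=-\nabla f(x^0)-u^0$,
$$
\sum_{k\ge1}\big(\|\Delta^2x^k\|_B^2+2\|\Delta x^k\|_H^2\big)\le\|x^0-z^0\|^2+2\sum_{k\ge0}\langle d^k,\Delta^2x^{k+1}\rangle. \tag{8}
$$

The left side of (7) controls the residuals of Algorithm 1. Indeed, $\nabla f(x^k)+u^k=-\Delta z^k-D_j\Delta x^k$ and $x^k-z^k=\Delta u^k$. If $w^{k-1}$ is admissible, monotonicity gives $\|\Delta z^k\|^2+\|\Delta u^k\|^2\le\|\Delta s^k\|^2$. So, when $0\preceq D_j\preceq\beta A$,
$$
\operatorname{res}(w^k)^2\lesssim\|\Delta x^k\|_A^2+\|\Delta s^k\|^2. \tag{9}
$$
In particular, for a fixed sketch of any accuracy, the residuals are square summable.

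**Lemma 3 (Error bound).** If $H\succ0$, then every admissible $w$ satisfies $\|w-w^\star\|\lesssim\operatorname{res}(w)$ and $\Gamma(w)\lesssim\|w-w^\star\|^2$, with constants that depend only on $H$.

## 5 Divergence with reused sketches

**Theorem 1 (Almost sure divergence).** There are absolute constants $c,C>0$ with the following property. Let $T\ge2$ and $\tau>0$ satisfy $\tau^2T\le c$. Let $g$ be the indicator function of $\mathbb R\times\{0\}\times\mathbb R_+^2$. Then there are

- a positive definite quadratic form $f$ on $\mathbb R^4$ with $\kappa\le C\tau^{-4}$, and
- two $\tau$-accurate matrices of the form (2),

such that, if each $\Theta_j$ is chosen from the two by an independent fair coin, Algorithm 1 started at $x^0=z^0=\mathbf e_1$, $u^0=0$ satisfies
$$
\liminf_{k\to\infty}\frac1k\log\|w^k\|\ge c\tau^4\qquad\text{almost surely.}
$$
The iterates $x^k$ and the ergodic feasibility gaps $\|\frac1t\sum_{k=1}^t(x^k-z^k)\|$ are almost surely unbounded.

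In this example the solution is unique, the subproblems are solved exactly, and the metrics are bounded, uniformly positive definite and majorize $H$. Summable variation is the only hypothesis of Corollary 2 of FDSU that fails.

### 5.1 Our approach

One primal and one dual coordinate will form a slow oscillator. It has frequency $\theta$ and loses a fraction $O(\theta)$ of its energy per revolution. The sketch couples it, with a random sign, to a coordinate that is constrained to be nonnegative.

The oscillator pushes this coordinate and is pushed back. The sign enters twice, so the effect has a nonzero mean, of order $\tau^2$. If the constraint is active, the multiplier undoes the push one step later, which cancels the effect provided the sign is still the same.

For $T\ge2$, the oscillator's mean step size therefore depends on the active set. We make the constraint active during one quarter of each revolution. The oscillator then gains a fraction of order $\tau^2$ of its energy per revolution, which exceeds the loss when $\theta\ll\tau^2$.

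### 5.2 The example

Let $\varepsilon>0$ be a small absolute constant, fixed at the end. No $O(\cdot)$ constant in this section depends on $\varepsilon$. Set
$$
\delta=\tau/2,\qquad h=\varepsilon/T,\qquad \sigma=\delta/\sqrt h,\qquad\theta=\varepsilon\delta^2,
$$
and assume $\tau^2T\le4\varepsilon^3$. Then
$$
\delta,\ h,\ \sigma,\ \theta/h\le\varepsilon,\qquad \theta T\le\varepsilon\sigma,\qquad\sigma^2\varepsilon=\delta^2T. \tag{10}
$$
Define $f$ by
$$
2f(x)=\big(x_2/\theta-x_1+\sqrt h\,x_4\big)^2+\big(\sqrt h\,(x_3-x_4)-\theta x_1\big)^2+hx_3^2+\theta^2x_1^2 .
$$
The four linear forms are independent, so $H\succ0$. Also $\kappa\le1+\operatorname{tr}H\le2\theta^{-2}=32\varepsilon^{-2}\tau^{-4}$.

With independent uniform signs $\xi_j$, let
$$
\Theta_j=H+\delta(\mathbf e_1+\xi_j\mathbf e_3)(\mathbf e_1+\xi_j\mathbf e_3)^\top .
$$
The eigenvalues of $\Theta_j-H$ are $0$ and $\tau$. Hence $\Theta_j$ is $\tau$-accurate, and it has the form (2) with $\hat H_j=\Theta_j-\delta I$ and $\gamma_j=\delta$.

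Along the iteration, $u_1^k=0$, $z_1^k=x_1^k$ and $z_2^k=0$. Put $a_k=x_1^k$, $b_k=u_2^k$ and
$$
Y^k=\frac{\sqrt h}{\theta}(x_3^k,x_4^k),\qquad V^k=\frac{\sqrt h}{\theta}(z_3^k,z_4^k),\qquad N^k=\frac{(u_3^k,u_4^k)}{\theta\sqrt h},
$$
$$
q^k=(a_k,\;b_k-a_k),\qquad K=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
$$
The second coordinate of the first equation in (4) reads $x_2^k/\theta-x_1^k+\sqrt h\,x_4^k=-\theta b_k$. Substituting this into the remaining equations, and writing $\xi$ for the current sign, gives the exact recursion
$$
\begin{aligned}
(1+\delta)\Delta a_k&=-\theta b_k-\sigma\theta\xi\,\Delta Y_1^k+\theta^2(Y_1^k-Y_2^k-2a_k),\\
\Delta b_k&=\theta a_k-\theta^2(b_k+Y_2^k),\\
\Delta V^k/h+N^k&=G^k:=q^k-KY^k-\big(\sigma\xi\,\Delta a_k/\theta+\delta\,\Delta Y_1^k/h\big)\mathbf e_1,\\
Y^k&=V^k+h\,\Delta N^k .
\end{aligned} \tag{11}
$$
Initially $(a_0,b_0)=(1,0)$ and $Y^0=V^0=N^0=0$. We set $N^{-1}=0$, so that the last equation also holds at $k=0$.

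The inclusion $u^k\in\partial g(z^k)$ says that $V^k\ge0$, $N^k\le0$ and $\langle V^k,N^k\rangle=0$. Consequently
$$
V^k=(V^{k-1}+hG^k)_+,\qquad\|\Delta V^k\|\le h\|G^k\|,\qquad\|N^k\|\le\|G^k\|. \tag{12}
$$
Let $R_k=\|(a_k,b_k)\|$, and let $\varphi_k$ be the polar angle of $(a_k,b_k)$, lifted to the real line.

### 5.3 Controlling the constrained coordinates

Define the Lipschitz map $V^\circ(a,b)$ by
$$
V_1^\circ=\max(a/2,\,b,\,0),\qquad V_2^\circ=(V_1^\circ+b-a)_+ .
$$
It satisfies $\|V^\circ\|\le3\|(a,b)\|$. With $q=(a,b-a)$, we have
$$
q-KV^\circ=\big(\max(a-2V_1^\circ,\;b-V_1^\circ),\ \min(V_1^\circ+b-a,\;0)\big). \tag{13}
$$
This vector is nonpositive and orthogonal to $V^\circ$. So $V^\circ$ is a fixed point of $V\mapsto(V+h(q-KV))_+$. That map is a $(1-h/3)$-contraction, because $\frac13I\preceq K\preceq3I$.

**Lemma 4 (Tracking).** Let $\varepsilon$ be small enough. For every sequence of signs and every $k\ge1$, with $R=R_{k-1}$,
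$$
\begin{gathered}
\Delta a_k=\theta\big(-b_{k-1}+O(\varepsilon R)\big),\qquad \Delta b_k=\theta\big(a_{k-1}+O(\varepsilon R)\big),\\
G^k=q^{k-1}-KV^{k-1}+O(\varepsilon R),\qquad \Delta Y^k=O(hR).
\end{gathered} \tag{14}
$$
In particular, $R_k=(1+O(\theta))R_{k-1}$ and $\Delta\varphi_k=\theta(1+O(\varepsilon))$. After a deterministic number of steps, $V^k=V^\circ(a_k,b_k)+O(\varepsilon R_k)$.

*Proof.* Let $\eta_k=\|V^k-V^\circ(a_k,b_k)\|/R_k$. We prove by induction that
$$
R_k>0,\qquad\eta_k\le1,\qquad\|N^k\|\le16R_k,\qquad\|N^{k-1}\|\le17R_k .
$$
This holds at $k=0$. Assume it at $k-1$, and put $M=\|G^k\|+(|\Delta a_k|+|\Delta b_k|)/\theta$.

By (12) and the last line of (11), both $\Delta Y^k=\Delta V^k+h\Delta^2N^k$ and $Y^k-V^{k-1}$ are $O(h(M+R))$. Insert these bounds into (11) and use (10). This gives the first three estimates in (14), with $\varepsilon(M+R)$ in place of $\varepsilon R$. Hence $M=O(R)+O(\varepsilon M)$, so $M=O(R)$ and (14) follows.

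We have $\|q^{k-1}\|\le2R$ and $\|V^{k-1}\|\le4R$. Therefore $\|N^k\|\le\|G^k\|\le15R$. As $R_k=(1+O(\theta))R$, both bounds on $N$ hold at time $k$.

Finally, (12), the contraction property and $\theta\le\varepsilon h$ give
$$
\eta_k\le(1-h/3)\eta_{k-1}+O(\varepsilon h).
$$
This closes the induction, and it shows that $\eta_k\le(1-h/3)^k+O(\varepsilon)$. $\square$

In the next two lemmas we fix an epoch and its past. We relabel time so that the epoch consists of steps $1,\dots,T$, and write $a,b,R$ for the values at time $0$.

**Lemma 5 (Active set).** There is an absolute constant $C_1$ such that the following holds in all sufficiently late epochs, for both values of the sign.

1. If $\max(a,b)\ge C_1\varepsilon R$, then $N_1^k=0$ for $1\le k\le T$. We call such an epoch *free*.
2. If $\max(a,b)\le-C_1\varepsilon R$, then $V_1^k=0$ for $0\le k\le T$. We call such an epoch *pinned*.

*Proof.* Throughout the window $-\lceil1/h\rceil\le k\le T$, Lemma 4 and $\theta/h\le\varepsilon$ give
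$$
(a_k,b_k)=(a,b)+O(\varepsilon R),\qquad V^k=V^\circ(a,b)+O(\varepsilon R).
$$
Choose $C_1$ large compared with the implied constants.

In a free epoch, $V_1^\circ(a,b)\ge C_1\varepsilon R/2$. So $V_1^k>0$, which forces $N_1^k=0$.

In a pinned epoch, $V_1^\circ(a,b)=0$, so $V_1^k=O(\varepsilon R)$ at the start of the window. At the later times in the window, (13) and (14) give
$$
G_1^k=\max(a,b)+O(\varepsilon R)\le-C_1\varepsilon R/2 .
$$
By (12), $V_1^k$ reaches zero within $\lceil1/h\rceil$ steps and stays there. $\square$

For a quantity $P$ determined by the end of the epoch, write
$$
[P]=\mathbb E_j(\xi P)=\tfrac12\big(P|_{\xi=1}-P|_{\xi=-1}\big).
$$
Note that $[P]=0$ if $P$ is determined by the past.

**Lemma 6 (Response to the sign).** Let $T\ge2$. In every epoch, $[Y_1^T]=O(\sigma\varepsilon R)$. In sufficiently late epochs,
$$
[Y_1^T]=\begin{cases}\sigma\varepsilon b+O(\sigma\varepsilon^2R)&\text{if the epoch is free,}\\ O(\sigma\varepsilon^2R)&\text{if the epoch is pinned.}\end{cases}
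$$

*Proof.* Let $W^k=h\sum_{i=1}^kG^i$, with $W^0=0$, and let $y=\max_{0\le k\le T}\|[Y^k]\|$. Summing the definition of $G^i$ gives
$$
W^k=h\sum_{i=1}^k(q^i-KY^i)-\Big(\sigma h\xi\,\frac{a_k-a}{\theta}+\delta(Y_1^k-Y_1^0)\Big)\mathbf e_1 .
$$
By (10) and (14), we have $q^i=q^0+O(\varepsilon\sigma R)$ and $(a_k-a)/\theta=-k(b+O(\varepsilon R))$. Since $hT=\varepsilon$ and $\xi^2=1$,
$$
[W^k]=\sigma hk\,b\,\mathbf e_1+O(\sigma\varepsilon^2R)+O(\varepsilon y),\qquad 0\le k\le T. \tag{15}
$$

Induction on (12) gives the usual reflection formula, coordinatewise:
$$
V^k=V^0+W^k-h\sum_{i=1}^kN^i,\qquad -h\sum_{i=1}^kN^i=\max_{0\le i\le k}(-V^0-W^i)_+ .
$$
So $V^k$, $hN^k$ and $Y^k$ are $O(1)$-Lipschitz functions of $(W^i)_{i\le T}$ in the supremum norm. Comparing the two signs gives
$$
y=O\big(\max_k\|[W^k]\|\big)=O(\sigma\varepsilon R)+O(\varepsilon y).
$$
Thus $y=O(\sigma\varepsilon R)$, and the whole error in (15) is $O(\sigma\varepsilon^2R)$.

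In a free epoch, $Y_1^T=V_1^0+W_1^T$, and (15) gives the claim.

In a pinned epoch, $V_1^k=0$ and $hN_1^k=\Delta W_1^k$ for $1\le k\le T$. **Because $T\ge2$,** it follows that
$$
Y_1^T=W_1^T-2W_1^{T-1}+W_1^{T-2}.
$$
This second difference annihilates the term of (15) that is linear in $k$. $\square$

### 5.4 Proof of Theorem 1

Let $Q_k=(1+\delta)a_k^2+b_k^2$. By (11) and Lemma 4,
$$
\Delta Q_k=-2\sigma\theta\xi\,a_k\,\Delta Y_1^k+O(\theta^2R_k^2).
$$
Sum this over an epoch, in local time. Using $a_k=a+O(\theta TR)$, $\Delta Y^k=O(hR)$ and $hT\le1$, we obtain
$$
Q_T-Q_0=-2\sigma\theta\xi\,a\,(Y_1^T-Y_1^0)+O(\theta^2TR^2).
$$
The right side is $O(\theta R^2)$. So the logarithmic gain $\Lambda_j=\log(Q_T/Q_0)$ of epoch $j$ is bounded, and
$$
\mathbb E_j\Lambda_j=-2\sigma\theta\,a\,[Y_1^T]/Q_0+O(\theta^2T).
$$

Let $\psi(\varphi)=0$ in the third quadrant and $\psi(\varphi)=-\sin2\varphi$ elsewhere. This function is Lipschitz, and $\int_0^{2\pi}\psi=1$. Now return to global time. Lemma 6, together with $\sigma^2\varepsilon=\delta^2T$ and $\theta=\varepsilon\delta^2$, shows that in late free or pinned epochs
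$$
\mathbb E_j\Lambda_j=\delta^2\theta T\big(\psi(\varphi_{jT})+O(\varepsilon)\big).
$$
In the other late epochs, $\mathbb E_j\Lambda_j=O(\delta^2\theta T)$, and $\varphi_{jT}$ lies within $O(\varepsilon)$ of $\pi$ or $3\pi/2$, modulo $2\pi$.

For every sequence of signs, the angles $\varphi_{jT}$ increase in steps of size $\theta T(1+O(\varepsilon))$, and $\theta T\le\varepsilon$. The sum over the epochs that start in one late revolution is therefore a Riemann sum:
$$
\sum_{\text{one revolution}}\mathbb E_j\Lambda_j=\delta^2\Big(\int_0^{2\pi}\psi+O(\varepsilon)\Big)\ge\frac{\delta^2}2 .
$$
We fix $\varepsilon$ small enough for this inequality, and so that $k$ iterations contain at least $k\theta/7-1$ full revolutions.

The martingale differences $\Lambda_j-\mathbb E_j\Lambda_j$ are bounded, so their averages tend to zero almost surely. Hence, almost surely,
$$
\liminf_{k\to\infty}\frac1k\log R_k\ge\frac{\delta^2\theta}{28}=\frac{\varepsilon\tau^4}{448}.
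$$
Each of $|a_k|$ and $|b_k|$ exceeds $R_k/2$ at some time in every revolution. Since $a_k=x_1^k$ and $\sum_{k=1}^t(x^k-z^k)=u^t$, the last two claims follow. $\square$

**Remark 1 (The penalty is well tuned).** The extreme eigenvalues of $H$ are of order $\theta^{-2}$ and $\theta^2$. For the smaller one, the four squares in $f$ give $\theta^2\|x\|^2\lesssim f(x)$, while $f(1,\theta,0,0)=\theta^2$. So $\rho=1$ is within a constant factor of $\sqrt{\lambda_{\min}\lambda_{\max}}$, the choice of Giselsson and Boyd (2017).

**Remark 2 (Lasso).** Take $g=\|\cdot\|_1$, $x^\star=\mathbf e_1$, $u^\star=(1,0,1,1)$, and the loss $\frac12\|x-x^\star\|_H^2-\langle u^\star,x\rangle$. Near $(x^\star,u^\star)$, the graph of $\partial g$ is a translate of the graph used above. By homogeneity, iterates started at $w^\star+t(\mathbf e_1,\mathbf e_1,0)$ almost surely leave a fixed neighborhood of the lasso solution, however small $t>0$ is.

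## 6 Convergence below the threshold

**Theorem 2 (Convergence without summable variation).** There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and let $w^0$ be admissible. Suppose that
$$
\tau^2(T+\sqrt\kappa)\le c,\qquad\text{or that}\qquad T=1\ \text{ and }\ \tau^2\le c .
$$
Then Algorithm 1 satisfies
$$
\mathbb E\sum_{k\ge1}\operatorname{res}(w^k)^2\le C\,\Gamma(w^0).
$$
In particular, $\operatorname{res}(w^k)\to0$ almost surely, and $\mathbb E\min_{k\le t}\operatorname{res}(w^k)^2\le C\Gamma(w^0)/t$. If $H\succ0$, then $\mathbb E\|w^k-w^\star\|^2$ decays geometrically and $w^k\to w^\star$ almost surely.

For an arbitrary starting point, the theorem applies conditionally after the first epoch.

**Corollary 1 (The critical accuracy).** There are absolute constants $c,C>0$ such that $\tau_\star(\kappa,1)\ge c$ for all $\kappa>1$, whereas
$$
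c\,\kappa^{-1/4}\le\tau_\star(\kappa,T)\le C\,\kappa^{-1/4}\qquad\text{whenever } 2\le T\le c\sqrt\kappa .
$$

*Proof.* The lower bounds follow from Theorem 2. For the upper bound, apply Theorem 1 with $\tau$ a large constant multiple of $\kappa^{-1/4}$. Its hypothesis on $\tau^2T$ holds when $T/\sqrt\kappa$ is small enough. $\square$

### 6.1 Our approach

Treating the sketching error as an arbitrary disturbance in Lemma 2 gives convergence only for $\tau\lesssim\kappa^{-1/2}$. To do better, we split the disturbance into three parts:

- a conditionally centered part, of relative size $\tau$;
- a bias that sums to zero over each epoch;
- a bias that is constant on each epoch, of relative size $\tau^2$.

We put only the last part into a comparison trajectory, where Lemma 2 amplifies it by $\sqrt\kappa$. Lemma 1 handles the other two parts with no dependence on $\kappa$.

### 6.2 Controlling the bias

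Assume $\tau^2T\le1$. Let $B=\mathbb ED_j$ and $F_j=D_j-B$. Both $D_j$ and $B$ lie between $0$ and $\tau A$, so $\|F_jv\|_*\le\tau\|v\|_A$. The iterates form a $(B,d)$-trajectory with $d^k=F_j\Delta x^k$ for $k\in I_j$. Put
$$
\ell_j^2=\sum_{k\in I_j}\|\Delta x^k\|_A^2,\qquad\bar\ell_j^{\,2}=\mathbb E_j\ell_j^2 .
$$
Within epoch $j$, let $\hat w^k$ be the $(B,0)$-trajectory started from $\hat w^{jT}=w^{jT}$. It is determined by the earlier sketches.

**Lemma 7 (The bias is of second order).** In each epoch,
$$
\max_{k\in I_j}\|x^k-\hat x^k\|_A\lesssim\tau\sqrt T\,\ell_j,\qquad\sum_{k\in I_j}\|\Delta\hat x^k\|_A^2\lesssim\ell_j^2. \tag{16}
$$
Moreover, $\mathbb E_jd^k=\bar d_j+\Delta p^k$ for $k\in I_j$. Here $\bar d_j$ and $p^k$ are determined by the earlier sketches, $p^{jT}=p^{(j+1)T}=0$, and
$$
T\|\bar d_j\|_*^2\lesssim\tau^4\bar\ell_j^{\,2},\qquad\sum_{k\in I_j}\|p^{k-1}\|_*^2\lesssim\tau^4T^2\bar\ell_j^{\,2}. \tag{17}
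$$

*Proof.* Apply Lemma 1 to $w-\hat w$. Since $\sum_{I_j}\|d^k\|_*\le\tau\sqrt T\ell_j$, estimate (6) gives the first bound in (16). Then (5) gives $\sum_{I_j}\|\Delta x^k-\Delta\hat x^k\|_A^2\lesssim\tau^2T\ell_j^2$, which implies the second.

For $jT\le k\le(j+1)T$, let $m^k=\mathbb E_j\big(F_j(x^k-x^{jT})\big)$, so that $\mathbb E_jd^k=\Delta m^k$. Because $\mathbb E_jF_j=0$,
$$
m^k=\mathbb E_j\big(F_j(x^k-\hat x^k)\big),\qquad\text{and hence}\qquad\|m^k\|_*\lesssim\tau^2\sqrt T\,\bar\ell_j .
$$
Take $\bar d_j=m^{(j+1)T}/T$ and $p^k=m^k-(k-jT)\bar d_j$. $\square$

### 6.3 Proof of Theorem 2

Fix a multiple $n$ of $T$, and set
$$
\mathcal S^2=\mathbb E\sum_{k=1}^n\big(\|\Delta x^k\|_A^2+\|\Delta s^k\|^2\big).
$$
This is finite because the sketches are bounded.

**The comparison trajectory.** Let $\tilde w$ be the $(B,\tilde d)$-trajectory from $w^0$, where $\tilde d^k=\bar d_j$ for $k\in I_j$ with $k\le n$, and $\tilde d^k=0$ for $k>n$. Its values on $I_j$ are determined by $\Theta_0,\dots,\Theta_{j-1}$. Define $\tilde{\mathcal S}$ from $\tilde w$ in the same way as $\mathcal S$. Applying Lemma 2 to each realization and using (17), we find
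$$
\tilde{\mathcal S}^2\lesssim\Gamma(w^0)+\kappa\tau^4\mathcal S^2. \tag{18}
$$

**The difference.** Apply (5) to $w-\tilde w$ and take expectations. Since $\mathbb E\sum_{k\le n}\|d^k-\tilde d^k\|_*^2\lesssim\tau^2\mathcal S^2$,
$$
\mathcal S^2\lesssim\tilde{\mathcal S}^2+\tau^2\mathcal S^2+\Big|\mathbb E\sum_{k=1}^n\langle d^k-\tilde d^k,x^k-\tilde x^k\rangle\Big|. \tag{19}
$$
In each epoch, write $x^k-\tilde x^k=(x^k-\hat x^k)+(\hat x^k-\tilde x^k)$. By (16) and (17), the first part contributes $O\big(\tau^2T\,\ell_j(\ell_j+\bar\ell_j)\big)$ in epoch $j$. Its total expected contribution is $O(\tau^2T\mathcal S^2)$.

The second part is determined by the earlier sketches. Conditioning and summing by parts gives
$$
\mathbb E_j\sum_{k\in I_j}\langle d^k-\bar d_j,\hat x^k-\tilde x^k\rangle
=\sum_{k\in I_j}\langle\Delta p^k,\hat x^k-\tilde x^k\rangle
=-\sum_{k\in I_j}\langle p^{k-1},\Delta\hat x^k-\Delta\tilde x^k\rangle .
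$$
By Cauchy–Schwarz, (16) and (17), its total expected contribution is $O\big(\tau^2T\,\mathcal S(\mathcal S+\tilde{\mathcal S})\big)$.

Combining these bounds with (18) and (19) yields
$$
\mathcal S^2\lesssim\Gamma(w^0)+(\kappa\tau^4+\tau^2T)\,\mathcal S^2 .
$$
For small $c$, the last term is absorbed on the left. Let $n\to\infty$ and use (9).

**The case $T=1$.** Define $B$ instead by $(A+B)^{-1}=\mathbb E(A+D_j)^{-1}$. Again $0\preceq B\preceq\tau A$, and (16) still holds. The vector $v=(A+D_j)\Delta x^k$ is determined by the earlier sketches, so
$$
\mathbb E_jd^k=v-(A+B)\,\mathbb E(A+D_j)^{-1}v=0 .
$$
The argument above now applies with $\bar d_j=p^k=0$, and the term $\kappa\tau^4$ disappears.

**Linear convergence.** Let $H\succ0$. By Lemma 3 and the bound just proved, there is $C_H\ge1$ such that
$$
\mathbb E\sum_{k\ge0}\|w^k-w^\star\|^2\le C_H\|w^0-w^\star\|^2
$$
for every admissible $w^0$. This gives almost sure convergence. Applied conditionally at time $jT$, it shows that the tails $t_j=\mathbb E\sum_{k\ge jT}\|w^k-w^\star\|^2$ satisfy $t_j\le C_H(t_j-t_{j+1})$. Thus $t_{j+1}\le(1-1/C_H)t_j$. $\square$

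## 7 Applications

The Nyström approximation of $H$ with test matrix $\Omega$ is $\hat H=H\Omega(\Omega^\top H\Omega)^\dagger\Omega^\top H$. It equals $H^{1/2}\Pi H^{1/2}$ for an orthogonal projector $\Pi$, so $0\preceq\hat H\preceq H$. For these approximations, convergence depends on how the correction is chosen.

### 7.1 Divergence caused by the correction term

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. For $0<\tau\le c$ and $T\ge C\tau^{-2}$, there are a problem (1) in $\mathbb R^4$, with $H\succ0$ and $\kappa\le4T^2$, and i.i.d. column-sampling Nyström approximations $\hat H_j$, such that:

1. The matrices (2) are $\tau$-accurate. With them, Algorithm 1 started at $x^0=z^0=\mathbf e_1$, $u^0=0$ diverges exponentially, almost surely.
2. With $\Theta_j=\hat H_j$, Algorithm 1 converges from every starting point.

Taking $T=\lceil C\tau^{-2}\rceil$ gives $\kappa=O(\tau^{-4})$. So, with long epochs, Nyström approximations also fail at an accuracy of order $\kappa^{-1/4}$.

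*Proof.* Let $\delta=\tau/3$ and $\theta=\pi/(4T)$. Let $g$ be the indicator function of $\{z_2=0\}$, and let
$$
2f(x)=(x_2/\theta-x_1)^2+\theta^2x_1^2+\delta x_3^2+3\delta x_4^2 .
$$
Then $\kappa\le2\theta^{-2}\le4T^2$. Take $\Omega=[\mathbf e_1,\mathbf e_2,\mathbf e_i]$, with $i$ uniform in $\{3,4\}$. The error $H-\hat H_j$ is $3\delta\,\mathbf e_4\mathbf e_4^\top$ or $\delta\,\mathbf e_3\mathbf e_3^\top$. So $\gamma_j=(2+\xi_j)\delta$ for a uniform sign $\xi_j$, and $0\preceq D_j\preceq\tau I$.

Without the correction, the first two coordinates run exact ADMM, which converges by Lemmas 2 and 3. After two steps, each of the other coordinates is multiplied at every step by $1-\lambda$ or $(1+\lambda)^{-1}$, where $\lambda\in\{\delta,3\delta\}$. This proves the second claim.

With the correction, put $a_k=x_1^k$, $b_k=u_2^k$ and $R_k=\|(a_k,b_k)\|$. Equation (4) becomes
$$
(1+\gamma_j)\Delta a_k=-\theta(b_k+\gamma_j\Delta x_2^k)-\theta^2a_k,\qquad
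\Delta b_k=x_2^k=\theta a_k-\theta^2(b_k+\gamma_j\Delta x_2^k).
$$
If $|x_2^{k-1}|\le2\theta R_{k-1}$, these equations give
$$
\Delta a_k=-\frac{\theta b_{k-1}}{1+\gamma_j}+O(\theta^2R_{k-1}),\qquad\Delta b_k=\theta a_{k-1}+O(\theta^2R_{k-1}),
$$
and hence $|x_2^k|\le2\theta R_k$. By induction, these estimates hold for all $k$.

Use the coordinates $v=(\sqrt{1+2\delta}\,a,\;b)$. As $\theta T=\pi/4$, an epoch maps $v$ to $M_\xi v+O(\theta\|v\|)$, where
$$
M_\xi=\exp\left(\frac{\pi}{4\sqrt{1+2\delta}}\begin{pmatrix}0&-m_\xi\\1&0\end{pmatrix}\right),\qquad
m_\xi=\frac{1+2\delta}{1+(2+\xi)\delta}=1-\xi\delta+O(\delta^2).
$$
Write $M_\xi^\top M_\xi=I+P_\xi$ and $v_\varphi=(\cos\varphi,\sin\varphi)$. Differentiating the squared norm along the linear flow gives
$$
\langle v_\varphi,P_\xi v_\varphi\rangle=\xi\delta\int_0^{\pi/4}\sin(2\varphi+2t)\,dt+O(\delta^2)=\frac{\xi\delta}2(\cos2\varphi+\sin2\varphi)+O(\delta^2).
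$$
Thus $\mathbb EP_\xi=O(\delta^2)$ and $\det P_\xi=-\delta^2/2+O(\delta^3)$. Since $\det M_\xi=1$, we also have $\operatorname{tr}P_\xi=-\det P_\xi$.

Suppose an epoch starts at angle $\varphi$. The conditional mean of its increment in $\log\|v\|^2$ is $\Psi(\varphi)+O(\delta^3+\theta)$, where
$$
\Psi(\varphi)=\langle v_\varphi,(\mathbb EP_\xi)v_\varphi\rangle-\frac{\delta^2}8(1+\sin4\varphi).
$$
The function $\Psi$ is $O(\delta^2)$-Lipschitz, and
$$
\sum_{i=0}^3\Psi(\varphi+i\pi/4)=2\,\mathbb E\operatorname{tr}P_\xi-\frac{\delta^2}2=\frac{\delta^2}2+O(\delta^3).
$$
For either sign, an epoch advances the angle by $\pi/4+O(\delta+\theta)$. So any four consecutive conditional means sum to $\delta^2/2+O(\delta^3+\theta)$. This is at least $\delta^2/4$ when $c$ is small and $C$ is large. The strong law for bounded martingale differences gives exponential growth almost surely. $\square$

### 7.2 Convergence with a constant correction

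**Theorem 4.** Let Assumption 1 hold, let $w^0$ be admissible, and fix $\gamma>0$. At step $k$ of Algorithm 1, use the matrix $\hat H^k+\gamma I$, where $(\hat H^k)$ is any sequence with
$$
0\preceq\hat H^k\preceq H,\qquad\|H-\hat H^k\|\le\gamma .
$$
Then $\sum_{k\ge1}\operatorname{res}(w^k)^2\le C_\gamma\Gamma(w^0)$, where $C_\gamma$ depends only on $\gamma$. If $H\succ0$, then $w^k\to w^\star$ linearly.

*Proof.* Let $E^k=H-\hat H^k$, so that $0\preceq E^k\preceq H$ and $E^k\preceq\gamma I$. Fix $n$. Up to time $n$, the iterates agree with the $(\gamma I,d)$-trajectory in which $d^k=-E^k\Delta x^k$ for $1\le k\le n$ and $d^k=0$ afterwards. Along this trajectory, for $k\ge1$,
$$
2\langle d^k,\Delta^2x^{k+1}\rangle\le\|\Delta x^k\|_H^2+\gamma\|\Delta^2x^{k+1}\|^2 .
$$
The first $x$-update gives $\|\Delta x^1\|_A\le\sqrt2\operatorname{res}(w^0)$, because $\hat H^1+\gamma I+I\succeq A$. Substituting both bounds into (8) yields
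$$
\sum_{k\ge1}\|\Delta x^k\|_H^2\le\|x^0-z^0\|^2+2\langle d^0,\Delta x^1\rangle\le4\operatorname{res}(w^0)^2 .
$$
Since $\|d^k\|_*^2\le\gamma\|\Delta x^k\|_H^2$, estimates (7) and (9) bound the first $n$ squared residuals, uniformly in $n$. The tail argument of Section 6.3, with $T=1$, gives linear convergence. $\square$

The bound $\gamma$ need not be known in advance. Start with any $\gamma>0$, and double it until it covers the current error. The errors never exceed $\|H\|$, so $\gamma$ changes finitely often, and Theorem 4 applies after the last change.

## 8 Conclusion and future work

Independence and a fixed accuracy cannot replace summable variation in the theory of sketch-and-solve ADMM. For quadratic $f$ and epochs of length $2\le T\le c\sqrt\kappa$, the worst-case critical accuracy is of order $\kappa^{-1/4}$. For Nyström approximations, a constant correction that bounds the errors removes the obstruction.

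Three questions remain open. We have not determined $\tau_\star(\kappa,T)$ for $T\gg\sqrt\kappa$. We do not know whether accurate Nyström approximations with the correction (2) can diverge when $T\ll\tau^{-2}$. Finally, our convergence proofs use a constant Hessian, and we do not know what the threshold is for general smooth losses.

## Appendix A: Deferred proofs

**Proof of Lemma 1.** Pair the first equation with $2X^k$, and use $X^k=Z^k+\Delta U^k$. With $\mathcal E^k=\|X^k\|_B^2+\|Z^k\|^2+\|U^k\|^2$, this gives the identity
$$
\Delta\mathcal E^k+\|\Delta X^k\|_B^2+\|\Delta S^k\|^2+2\|X^k\|_H^2+2\langle U^k,Z^k\rangle=-2\langle d^k,X^k\rangle .
$$
Summing it yields
$$
\mathcal E^n+\sum_{k=1}^n\big(\|\Delta X^k\|_B^2+\|\Delta S^k\|^2+2\|X^k\|_H^2\big)\le J_n. \tag{20}
$$

The first equation can also be written as
$$
U^{k-1}=-(HX^k+\Delta S^k+B\Delta X^k+d^k).
$$
We have $\|Bv\|_*^2\le\beta\|v\|_B^2$. So (3) and (20) bound $\sum_k\|U^{k-1}\|_*^2$ by the right side of (5).

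Next, $\Delta X^1=\Delta S^1$, and $\Delta X^k=\Delta S^k-\Delta U^{k-1}$ for $k\ge2$. So $\sum_k\|\Delta X^k\|_*^2$ obeys the same bound. Also $\sum_k\|\Delta X^k\|_H^2\le4\sum_k\|X^k\|_H^2$. The last inequality in (3) now gives (5).

If $U^0=0$, then $X^k=Z^k+U^k-U^{k-1}$ and (20) give
$$
\max_{k\le n}\|X^k\|_A^2\lesssim\max_{k\le n}J_k\le2\max_{k\le n}\|X^k\|_A\sum_{k=1}^n\|d^k\|_* ,
$$
which proves (6). $\square$

**Proof of Lemma 2.** Set $x^{-1}=x^0$, $z^{-1}=z^0$ and $u^{-1}=u^0-x^0+z^0$. With the stated $d^0$, equation (4) then holds at $k=0$ as well. Therefore $(X,Z,U)=(\Delta x,\Delta z,\Delta u)$ satisfies the hypotheses of Lemma 1, with disturbance $\Delta d$ and $U^0=x^0-z^0$.

For $n$ beyond the support of $d$, summation by parts gives
$$
J_n=\|x^0-z^0\|^2+2\sum_{k=1}^n\langle d^{k-1},\Delta^2x^k\rangle .
$$
Inequality (8) now follows from (20).

Put $\omega^2=\operatorname{res}(w^0)^2+\sum_{k\ge1}\|d^k\|_*^2$, and let $\mathcal P^2$ be the left side of (5). Then $\mathcal P^2\lesssim\omega^2+\omega\mathcal P$, so $\mathcal P\lesssim\omega$. Letting $n\to\infty$ and using (3),
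$$
\sum_{k\ge1}\|\Delta x^k\|_H^2\lesssim\omega^2,\qquad\sum_{k\ge0}\|\Delta u^k\|^2\lesssim\kappa\omega^2. \tag{21}
$$

It remains to bound $\sum_k\|\Delta x^k\|^2$. Let $\mathcal L^k=f(x^k)+g(z^k)+\langle u^k,\Delta u^k\rangle$. By convexity, the increment of $f+g$ at step $k$ is at most $\langle\nabla f(x^k),\Delta x^k\rangle+\langle u^k,\Delta z^k\rangle$. Using (4), $B\succeq0$ and $\Delta z^k=\Delta x^k-\Delta^2u^k$, we get
$$
\begin{aligned}
\Delta\mathcal L^k&\le-\|\Delta x^k\|^2+\langle\Delta^2u^k-d^k,\Delta x^k\rangle+\langle\Delta u^k,\Delta u^{k-1}\rangle\\
&\le-\tfrac12\|\Delta x^k\|^2+C\big(\|\Delta u^k\|^2+\|\Delta u^{k-1}\|^2+\kappa\|d^k\|_*^2\big).
\end{aligned} \tag{22}
$$

Let $p^\star=f(x^\star)+g(x^\star)$. Convexity gives $\mathcal L^0-p^\star\le\langle\nabla f(x^0)+u^0,x^0-x^\star\rangle$. Assumption 1 gives
$$
\mathcal L^n-p^\star\ge\langle u^n-u^\star,\Delta u^n\rangle\ge\tfrac12\big(\|u^n-u^\star\|^2-\|u^{n-1}-u^\star\|^2\big).
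$$
The increments of a nonnegative sequence have nonnegative limit superior, so $\limsup_n\mathcal L^n\ge p^\star$. Summing (22) therefore yields $\sum_k\|\Delta x^k\|^2\lesssim\Gamma(w^0)+\kappa\omega^2$. Together with (21) and $\Delta s^k=\Delta x^k+\Delta u^{k-1}$, this proves (7). $\square$

**Proof of Lemma 3.** Let $r=\nabla f(x)+u$, so that $u-u^\star=r-H(x-x^\star)$. The monotonicity inequality $\langle u-u^\star,z-x^\star\rangle\ge0$ becomes
$$
\|x-x^\star\|_H^2\le\langle r,x-x^\star\rangle-\langle r-H(x-x^\star),x-z\rangle .
$$
As $H\succ0$, this gives $\|x-x^\star\|\lesssim\operatorname{res}(w)$. The same bound follows for $z-x^\star$ and $u-u^\star$. The bound on $\Gamma$ holds because $r$ and $x-z$ are linear in $w-w^\star$. $\square$
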